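# How Limited Is the Virtue of Complexity? Sharp Bounds with a Few Learned Features

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study return prediction from noisy features in a Gaussian model with known covariances. The investor may add a vanishing share of *learned features*: bounded functions of the true features that are chosen adaptively and observed with fresh noise. We find the exact limit of the best out-of-sample R-squared over all such features and all forecasting rules, both when training ends before the current features arrive and when it continues afterwards. The best Sharpe ratio is determined to within a factor $\sqrt{1+2R^2}$. When features are independent and their noise variance grows linearly with their number, the best R-squared increases strictly with complexity for all parameter values, so the interior optimum of Cartea, Jin, and Shi disappears. Among power laws, linear growth is the critical case. Under linear growth and in the high-noise limit, the two forms of learning multiply the R-squared of the best ridge regression by more than four and more than eight.

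Keywords: Portfolio choice, feature learning, measurement error, random matrix theory
JEL classification: C11, G11, G17

## 1 Introduction

Large models of expected returns rely on features that are computed imperfectly. Without such errors, Kelly et al. (2024), henceforth KMZ, show that a well-tuned ridge regression improves as features are added. Cartea et al. (2025), henceforth CJS, show that noise can overturn this conclusion. Their investor observes a fraction $q$ of $P$ independent features, each with noise variance $aq$. If $a>1$ and $P$ is large enough relative to the sample size $T$, performance peaks at some $q_*<1$.

CJS motivate their noise by neural networks, and one of their experiments adds it after the features are computed. In their theory, however, all features are fixed in advance, whereas a network chooses some of its features after seeing the data. This leads to our question: *how much of the loss from noise can be recovered by learning a few features, if those features are noisy too?*

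We start with an example. Let the predictable and unpredictable parts of returns have variances $0.2$ and $1$, and let $P/T=1$ and $a=5$. The formulas in Section 4 give the following limits.

| Strategy | Best $q$ | R-squared |
|---|---|---|
| Optimally tuned ridge regression (CJS) | 0.22 | 0.13% |
| Best with $o(P)$ features learned in advance | 1 | 0.45% |
| Best with $o(P)$ features learned on the forecast date | 1 | 0.78% |

The learned features leave the limiting complexity of the model unchanged, yet they change both its performance and its best size.

This paper makes two contributions. First, for Gaussian data with arbitrary known and bounded covariances, we compute the exact value of $o(P)$ learned features. The lower bound on prediction error covers nonlinear features, any number of passes over the sample, and unlimited computation. A fixed number of ridge regressions comes arbitrarily close to it. With independent features learned in advance, noise of variance $a$ costs exactly as much as dividing a noise-free sample size by $1+a$.

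Second, we identify when the limited virtue of complexity survives learning. Let independent features have noise variance $aq^\gamma$. For $\gamma\le1$, which includes the model of CJS, it is always best to use every feature. For $\gamma>1$ and large $a$, even the best strategy has an interior optimal complexity.

Our work relates to regression with limited access to covariates. Cesa-Bianchi et al. (2011) and Hazan and Koren (2012) study learners that inspect a few attributes of each example. Closest to our lower bound, Schmidt-Hieber and Koolen (2023) allow two linear queries per example, find the minimax rate up to logarithms, and show that adaptive queries help. Dang et al. (2026) derive minimax prediction rates when measurement error vanishes and nothing is queried. These papers concern rates. We combine queries with a noisy copy of the design and obtain exact limits when $P/T$ converges. The idea of tailoring a regression to its test point appears in Tripuraneni and Mackey (2020).

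The proofs also draw on earlier work. Barnes et al. (2020) combine the product form of an interactive transcript with the van Trees inequality (Gill and Levit, 1995). In our setting, the Fisher information depends on how well the investor has already learned the coefficients. We resolve this circularity by applying the van Trees argument separately at each level of the estimation error, together with an entropy inequality of Carlen and Cordero-Erausquin (2009). Our first strategy is a statistical version of iterative refinement (Wilkinson, 1963). We analyze the strategies with the conditioning method of Bolthausen (2014) and Bayati and Montanari (2011).

Section 2 sets out the model, Section 3 constructs the strategies, Section 4 states the results, and Section 5 concludes. All proofs are in Appendix A.

## 2 Model

### 2.1 Asset dynamics

There are training dates $t=1,\dots,T$ and a forecast date $t=*$. The excess return that follows date $t$ is

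$$R_t=F_t^\top\beta+\epsilon_t ,\qquad F_t,\beta\in\mathbb R^P .$$

The investor sees $R=(R_1,\dots,R_T)^\top$ and, on each date, a vector $\tilde F_t$ of some or all coordinates of $F_t$ plus noise. Limits are taken as $P,T\to\infty$ with $P/T\to c\in(0,\infty)$.

**Assumption 1.** *The pairs $(F_t,\tilde F_t)$ are i.i.d., centered, and jointly Gaussian, and $\Psi=\mathrm{Cov}(F_t)$ is bounded in spectral norm. The errors $\epsilon_t$ are i.i.d. $N(0,1)$, and $\beta\sim N(0,bI/P)$ with $b>0$. Features, errors, and coefficients are independent, and the investor knows their laws.*

Let $x_t=\mathbb E[F_t\mid\tilde F_t]$, $S=\mathrm{Cov}(x_t)$, and $D=\Psi-S$. We can write

$$F_t=x_t+D^{1/2}Z_t ,$$

where $Z_t\sim N(0,I_P)$ is independent of $\tilde F_t$. For example, if all features are observed with independent noise of covariance $\Phi$, then $S=\Psi(\Psi+\Phi)^{-1}\Psi$. Let $X,Z,F$ be the $T\times P$ matrices with rows $x_t^\top,Z_t^\top,F_t^\top$, and let $W=ZD^{1/2}=F-X$.

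**Assumption 2.** *For $A\in\{S,D\}$ and $u,w\ge0$, the limit*

$$\xi_A(u,w)=\lim P^{-1}\operatorname{tr}\left[A\,(b^{-1}I+uS+wD)^{-1}\right]$$

*exists, and $\xi_S(0,0)>0$.*

The limits always exist along a subsequence, and $S$ and $D$ need not commute. The variance of returns converges to $V=1+\xi_S(0,0)+\xi_D(0,0)$.

### 2.2 Learned features

In a *measurement*, the investor picks a date $t$ and a measurable function $h:\mathbb R^P\to[-1,1]$. She then observes $h(F_t)$ plus a fresh $N(0,a_0)$ error, where $a_0>0$ is fixed. Her choices may be randomized and may depend on everything she has seen. As in equation (27) of CJS, a bounded feature is first computed and then corrupted.

**Assumption 3.** *The investor makes at most $k$ measurements per date, where $k/P\to0$ and $k/\log P\to\infty$.*

We distinguish two classes of strategies.

1. A *pre-trained* strategy completes its measurements on the training dates before it sees anything from date $*$. It may then make measurements on date $*$.
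2. A *re-trained* strategy sees $\tilde F_*$ from the start and makes its measurements in any order.

### 2.3 Timing strategy and performance evaluation

After the measurements, the investor chooses a forecast $\hat R$ and a position $\pi$, which may be any functions of her information. We evaluate them by

$$\mathrm R^2=1-\frac{\mathbb E[(R_*-\hat R)^2]}{\mathbb E[R_*^2]},\qquad \mathrm{SR}=\frac{\mathbb E[\pi R_*]}{\sqrt{\mathbb E[\pi^2R_*^2]}},$$

where $0<\mathbb E[\pi^2R_*^2]<\infty$. Expectations include $\beta$ and the training sample.

## 3 Ridge regression with learned features

By averaging repeated measurements, the investor can find $Fv$, and hence $Wv$, almost exactly for a fixed number of vectors $v$ of her choice. We describe the strategies as if these products were exact. Appendix A.2 accounts for the errors.

For $\sigma^2>0$ and $w\ge0$, let $\Lambda=P(b^{-1}I+wD)$ and

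$$M(\sigma^2,w)=\left(\Lambda+X^\top X/\sigma^2\right)^{-1},\qquad K(\sigma^2,w)=\left(\sigma^2I+X\Lambda^{-1}X^\top\right)^{-1}.$$

Let $u(\sigma^2,w)$ be the positive root of

$$\frac1{cu}=\sigma^2+\xi_S(u,w), \tag{1}$$

and let $f(y)=\xi_D(u(1+y,0),0)$ for $y>-1$.

**Pre-training.** In a regression of $R$ on $X$, the term $W\beta$ acts as extra noise. The investor can remove part of it by measuring her own fitted model. Starting from $m_0=0$ and $r_0=\xi_D(0,0)$, she sets $\sigma_j^2=1+r_j$ and

$$m_{j+1}=M(\sigma_j^2,0)\,X^\top(R-Wm_j)/\sigma_j^2,\qquad r_{j+1}=f(r_j). \tag{2}$$

After $J$ steps, her forecast is $F_*^\top m_J$.

**Re-training.** Let $Y=R-Wm_J$, $w_0=0$, $w_{j+1}=u(\sigma_J^2,w_j)$, and $M_j=M(\sigma_J^2,w_j)$. Define $\hat\beta_0=M_0X^\top Y/\sigma_J^2$ and

$$d_j=\frac{Y-X\hat\beta_j}{\sigma_J^2},\qquad \hat\beta_{j+1}=M_{j+1}\left(\frac{X^\top Y}{\sigma_J^2}+W^\top d_j+Pw_{j+1}Dm_J\right). \tag{3}$$

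The forecast is $x_*^\top\hat\beta_j+(F_*-x_*)^\top m_J$.

The investor cannot compute $\hat\beta_j$, because she has no access to products with $W^\top$. However, she needs only the number $x_*^\top\hat\beta_j$. For any $v$ and $j\ge1$,

$$v^\top\hat\beta_j=v^\top M_j\left(\frac{X^\top Y}{\sigma_J^2}+Pw_jDm_J\right)+\frac{(WM_jv)^\top Y}{\sigma_J^2}-\frac{(X^\top WM_jv)^\top\hat\beta_{j-1}}{\sigma_J^2}. \tag{4}$$

Applied repeatedly from $v=x_*$, this identity yields $x_*^\top\hat\beta_j$ with $j$ products by $W$.

## 4 Theoretical properties

### 4.1 Random matrix theory

Define $e_0,e_1,e_2\ge0$ by the following equations, in which $u_i=1/(c(1+e_i))$:

$$\begin{aligned}
e_0&=\xi_D(0,0)+\xi_S(u_0,0),\\
e_1&=\xi_D(u_1,0)+\xi_S(u_1,0),\\
e_2&=\xi_D(u_1,0)+\xi_S(u_2,u_2).
\end{aligned} \tag{5}$$

Write $r_*=\xi_D(u_1,0)$ and $\sigma_*^2=1+r_*$.

**Lemma 1.** *Let Assumptions 1 and 2 hold.*

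*(i) The root $u=u(\sigma^2,w)$ of (1) is unique, continuous, strictly decreasing in $\sigma^2$, and nondecreasing in $w$. For $A\in\{S,D\}$, in probability,*

$$\operatorname{tr}[AM(\sigma^2,w)]\to\xi_A(u,w),\qquad P^{-1}\operatorname{tr}K(\sigma^2,w)\to u .$$

*(ii) Each equation in (5) has a unique root. Its right-hand side exceeds its left-hand side below the root and is smaller above it. Moreover, $e_2\le e_1\le e_0$.*

*(iii) The function $f$ is continuous and nondecreasing, and $f(y)-y$ has the sign of $r_*-y$. Also, $u(\sigma_*^2,0)=u_1$ and $u(\sigma_*^2,u_2)=u_2$.*

### 4.2 Asymptotic results

**Theorem 1.** *Let Assumptions 1, 2, and 3 hold. Let $i=1$ for pre-trained strategies and $i=2$ for re-trained strategies, and set $\rho_i=1-(1+e_i)/V$.*

*(i) Every sequence of strategies in class $i$ satisfies*

$$\limsup \mathrm R^2\le\rho_i,\qquad \limsup\mathrm{SR}\le\sqrt{\rho_i}.$$

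*(ii) For every $\eta>0$, the corresponding strategy of Section 3, with a sufficiently large fixed number of steps, its forecast truncated at a large constant, and $\pi=\hat R$, satisfies*

$$\liminf \mathrm R^2\ge\rho_i-\eta,\qquad \liminf\mathrm{SR}\ge\sqrt{\frac{\rho_i}{1+2\rho_i}}-\eta .$$

Thus $\rho_i$ is the exact limit of the best R-squared, and it does not depend on $a_0$. The two bounds on the Sharpe ratio differ by the factor $\sqrt{1+2\rho_i}$, which is below $1.01$ when $\rho_i\le1\%$.

The equations in (5) separate two gains. Pre-training lets the investor apply what she knows about $\beta$ to the hidden part of the features, which lowers the first term. Re-training lets her use the hidden part of the training sample to learn the one combination $x_*^\top\beta$ that matters on the forecast date, which lowers the second term.

### 4.3 Independent features and the partial model

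Now let $\Psi=I$, so that $V=1+b$. Suppose that a fraction $q\in(0,1]$ of the features is observed, each with independent noise of variance $1/s-1$. The partial model of CJS has $s=1/(1+aq)$. Let $\mathcal E_i=b-e_i$, so that $\rho_i=\mathcal E_i/V$.

**Corollary 1.** *In this model, $\mathcal E_0,\mathcal E_1,\mathcal E_2$ are the unique roots in $[0,b]$ of*

$$\mathcal E_0=\frac{qb^2s^2}{c(V-\mathcal E_0)+bs},\qquad \mathcal E_1=\frac{qb^2s}{c(V-\mathcal E_1)+bs},\qquad \mathcal E_2=(1-s)\,\mathcal E_1+\frac{qb^2s}{c(V-\mathcal E_2)+b}. \tag{6}$$

*The limiting R-squared of the optimally tuned ridge regression in CJS is $\mathcal E_0/V$.*

The second equation is the noise-free equation with $c$ replaced by $c/s$. For the best pre-trained strategy, noise is therefore equivalent to keeping a fraction $s$ of a clean sample.

**Proposition 1.** *In the model of Corollary 1, let $s=1/(1+aq^\gamma)$ with $a,\gamma>0$.*

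*(i) If $\gamma\le1$, then $\rho_1$ and $\rho_2$ are strictly increasing in $q$ for all $a,b,c$.*

*(ii) If $\gamma>1$, then for all $b,c$ and all sufficiently large $a$, both $\rho_1$ and $\rho_2$ attain their maxima only at values $q\in(0,1)$.*

The next result compares the strategies when each uses its own best complexity.

**Proposition 2.** *In the model of Corollary 1, let $s=1/(1+aq)$ and $\tau=c(1+b)/b$. As $a\to\infty$,*

$$\frac{\max_q\mathcal E_1}{\max_q\mathcal E_0}\to\frac{(\sqrt\tau+\sqrt{1+\tau})^2}{\tau}>4,\qquad \frac{\max_q\mathcal E_2}{\max_q\mathcal E_0}\to(\sqrt\tau+\sqrt{1+\tau})^2\left(\frac1\tau+\frac1{1+\tau}\right)>8 .$$

*These limits tend to $4$ and $8$ as $c\to\infty$.*

By Theorem 1(i), no other choice of $o(P)$ learned features gives larger factors.

### 4.4 A note on convexity

CJS also show that performance is convex in the noise level. After optimal pre-training, the R-squared keeps this property for all $c$ exactly when at most half of the variance of returns is predictable.

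**Proposition 3.** *In the model of Corollary 1, let $q=1$ and $s=1/(1+a)$. Then $\rho_1$ is decreasing in $a$. It is convex in $a$ for every $c$ if and only if $b\le1$.*

## 5 Conclusion

We found the best R-squared that a vanishing share of noisy learned features can deliver in the Gaussian model. With independent features and linear noise growth, this small addition restores the virtue of complexity.

The source of the noise matters. Our strategies need errors that arise afresh each time a feature is computed, and they do not repair errors already present in the raw data. We leave open the exact best Sharpe ratio and the case in which a positive share of the features is learned.

## A Proofs

We write $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_1$ for the Euclidean, spectral, and nuclear norms. For vectors, $o_p$ and $O_p$ refer to the Euclidean norm. Constants $C$ do not depend on $P$. The standard Gaussian law is $\mathcal N$, and $\phi$ is its density on $\mathbb R$. We use throughout that $\|M\|\le b/P$ and that $\|X\|/\sqrt P$ and $\|Z\|/\sqrt P$ have bounded moments and are bounded by a constant with probability tending to one.

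### A.1 Proof of Lemma 1

(i) The traces in Assumption 2 are nonincreasing and uniformly Lipschitz in $(u,w)$, so they converge locally uniformly. The map $u\mapsto u\,\xi_S(u,w)$ is nondecreasing, as one sees by diagonalizing $\Lambda^{-1/2}S\Lambda^{-1/2}$. Hence $u\sigma^2+u\,\xi_S(u,w)$ increases strictly from $0$ to $\infty$, which gives the claims about the root.

We use the following result of Rubio and Mestre (2011). Let $\hat\Omega$ be the sample covariance of $T$ i.i.d. $N(0,\Omega)$ vectors, let $\Omega$ and $A$ be deterministic and bounded in norm, and let $z>0$. Then

$$P^{-1}\operatorname{tr}A\left[(\hat\Omega+zI)^{-1}-\left(\tfrac{\Omega}{1+\xi}+zI\right)^{-1}\right]\to0$$

in probability, where $\xi\ge0$ solves $\xi=T^{-1}\operatorname{tr}\Omega\,(\Omega/(1+\xi)+zI)^{-1}$.

Apply it to $X(\Lambda/P)^{-1/2}$ with $z=c\sigma^2$. For every bounded $A$, this gives $\operatorname{tr}(AM)=\operatorname{tr}[A(\Lambda+PuS)^{-1}]+o_p(1)$, which proves the first limit. The identity $\sigma^2\operatorname{tr}K=T-P+\operatorname{tr}(\Lambda M)$ then gives $\sigma^2\operatorname{tr}K/P\to1/c-u\,\xi_S(u,w)=u\sigma^2$.

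(ii) Put $y=1+e$ and $u=1/(cy)$. Diagonalizing $S$ or $\Psi$ shows that $\xi_A(u,0)$ and $\xi_A(u,u)$ are limits of positive combinations of functions $y/(y/b+\lambda/c)$ with $\lambda\ge0$. Each equation therefore reads $y=1+\Theta(y)$, with $\Theta$ nonnegative, bounded, and concave. The ratio $(1+\Theta(y))/y$ decreases strictly from $\infty$ to $0$, which gives uniqueness and the sign property. The ordering follows because $\xi_A$ is nonincreasing in each argument.

(iii) The two identities follow by comparing (1) with (5). Continuity and monotonicity follow from (i). For $u=u(1+y,0)$, equation (1) gives

$$f(y)-y=1+\xi_D(u,0)+\xi_S(u,0)-1/(cu).$$

By the argument in (ii), this has the sign of $u-u_1$, which is the sign of $r_*-y$. □

### A.2 Proof of Theorem 1(ii)

We use two standard facts.

**(G1)** Let $Z$ be a standard Gaussian matrix independent of a $\sigma$-field $\mathcal F$. Let $p_0,\dots,p_n$ be orthonormal, with $p_j$ determined by $\mathcal F$ and $Zp_0,\dots,Zp_{j-1}$. Then the vectors $g_j=Zp_j$ are i.i.d. standard Gaussian and independent of $\mathcal F$. Moreover, $Z=\sum_jg_jp_j^\top+Z'(I-\sum_jp_jp_j^\top)$, where $Z'$ is a standard Gaussian matrix independent of $\mathcal F$ and the $g_j$.

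This follows by induction from rotation invariance. We obtain the $p_j$ by Gram–Schmidt, taking any new orthogonal unit vector if a step degenerates.

**(G2)** Let $g,g'$ be independent standard Gaussian vectors of dimension $O(P)$, and let $A$ be independent of them with $\|A\|=O_p(1)$. Then $g^\top Ag=\operatorname{tr}A+O_p(\sqrt P)$ and $g^\top Ag'=O_p(\sqrt P)$.

By expanding, (G2) also applies to combinations of a fixed number of such vectors with arbitrary random $O_p(1)$ coefficients.

**Step 1: pre-training.** Apply (G1) with $\mathcal F=\sigma(X,\beta,\epsilon)$ to $D^{1/2}\beta,D^{1/2}m_1,\dots,D^{1/2}m_J$. Write $D^{1/2}(\beta-m_j)=\sum_i\alpha_{ji}p_i$. Then $R-Wm_j=X\beta+n_j$, where $n_j=\epsilon+\sum_i\alpha_{ji}g_i$. With $B_j=M(\sigma_j^2,0)$, equation (2) gives

$$\beta-m_{j+1}=B_j\left(P\beta/b-X^\top n_j/\sigma_j^2\right).$$

Suppose that $\sum_i\alpha_{ji}^2\to r_j$ in probability, which holds for $j=0$. By (G2), for $A\in\{S,D\}$,

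$$(\beta-m_{j+1})^\top A(\beta-m_{j+1})=\operatorname{tr}(AB_j)+o_p(1)=\beta^\top A(\beta-m_{j+1})+o_p(1). \tag{7}$$

The case $A=D$ and Lemma 1(i) complete the induction. By Lemma 1(iii), $r_j\downarrow r_*$. Hence the limit of $(\beta-m_J)^\top\Psi(\beta-m_J)$ tends to $e_1$ as $J\to\infty$.

**Step 2: re-training.** Fix $J$, and write $\sigma^2=\sigma_J^2$ and $n=n_J$. Let $\Lambda_j$ and $K_j$ correspond to $M_j$. Take $Z'$ from Step 1 and apply (G1) to $Z'^\top$ and the vectors $d_0,d_1,\dots$, with $\mathcal F=\sigma(X,\beta,\epsilon,g_0,\dots,g_J)$. This produces standard Gaussian vectors $g_i'\in\mathbb R^P$. Set $n_0'=0$ and $n'_{j+1}=Z'^\top d_j$. Then $n'_{j+1}$ is a combination of the $g_i'$ whose squared coefficients sum to $|d_j|^2$.

We prove by induction that the squared coefficients of $n_j'$ sum to $Pw_j+o_p(P)$ and that

$$\beta-\hat\beta_j=M_j\left(P\beta/b-D^{1/2}n_j'-X^\top n/\sigma^2\right)+o_p(1). \tag{8}$$

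Both claims hold for $j=0$. Given (8), the Woodbury identity yields

$$d_j=K_j\left(n+X\Lambda_j^{-1}(P\beta/b-D^{1/2}n_j')\right)+o_p(\sqrt P).$$

By (G2) and Lemma 1(i), $|d_j|^2=Pw_{j+1}+o_p(P)$ and $g_i^\top d_j=\alpha_{Ji}Pw_{j+1}+o_p(P)$. Also, $p_i^\top n'_{j+1}=O_p(\sqrt P)$, because the $p_i$ are independent of the $g'_l$. The decomposition of $Z$ in (G1) now gives

$$W^\top d_j=Pw_{j+1}D(\beta-m_J)+D^{1/2}n_{j+1}'+o_p(P).$$

Substituting in (3) proves (8) for $j+1$.

By (8) and (G2),

$$(\beta-\hat\beta_j)^\top S(\beta-\hat\beta_j)\to\xi_S(w_{j+1},w_j),\qquad \beta^\top S(\beta-\hat\beta_j)\to\xi_S(w_{j+1},w_j). \tag{9}$$

The sequence $w_j$ is nondecreasing and bounded, so it converges to a root of $1/(cw)=\sigma_J^2+\xi_S(w,w)$. As $J\to\infty$, this root tends to $u_2$ by uniqueness in Lemma 1(ii). Hence $r_J+\xi_S(w_{j+1},w_j)$ can be made arbitrarily close to $e_2$.

**Step 3: measuring the products.** Suppose that a fixed number $N$ of products $Fv$ is needed. Each $v$ has norm $O_p(\alpha)$, where $\alpha=1$ in (2) and $\alpha=P^{-1/2}$ in (4). Choose $L$ with $L^2/\log P\to\infty$ and $L^2/k\to0$. Let $h(F_t)$ be $F_t^\top v/(\alpha L)$ clipped to $[-1,1]$. Measure it $\lfloor k/N\rfloor$ times on each date, and multiply the average by $\alpha L$. Without clipping, the result is $Fv+\epsilon'$, where $\epsilon'$ is fresh Gaussian noise with variance $o(\alpha^2)$ per coordinate.

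Consider the procedure without clipping. Multiplying $X$, $Z$, $\epsilon$, and all the $\epsilon'$ by one orthogonal $T\times T$ matrix preserves their law, leaves each $v$ unchanged, and rotates $Fv$. The direction of $Fv$ is thus uniform, and

$$\max_t|F_t^\top v|=O_p(\alpha\sqrt{\log P}),\qquad \sum_t(F_t^\top v)^4=O_p(\alpha^4P). \tag{10}$$

So no clipping occurs, with probability tending to one. Each $v$ depends on earlier products through matrices of norm $O_p(P^{-1/2})$. By induction, it is within $o_p(\alpha)$ of its exact counterpart.

In particular, the errors in $m_J$ and $Y$ are $o_p(1)$ and $o_p(\sqrt P)$. They change the vector $\hat\beta_j$ defined by (3) by $o_p(1)$. Since they are independent of $(x_*,F_*)$, they change the forecast by $o_p(1)$. An error $\epsilon'$ in the product at level $j$ of (4) adds exactly $\epsilon'^\top d_{j-1}$ to the result. This is $o_p(1)$, because $\epsilon'$ is independent of $d_{j-1}$ and $|d_{j-1}|=O_p(\sqrt P)$. Finally, the same averaging measures $F_*^\top m_J$ to within $o_p(1)$.

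**Step 4: performance.** Given $\beta$ and the training sample, the exact forecast and $R_*$ are jointly Gaussian. By (7), (9), and Step 3, $(\hat R,R_*-\hat R)$ converges in law to independent centered Gaussians with variances $V-1-e$ and $1+e$, where $e$ is arbitrarily close to $e_i$. For this limit, the R-squared is $\rho=1-(1+e)/V$ and the Sharpe ratio is $\sqrt{\rho/(1+2\rho)}$. Since $\mathbb E R_*^4$ is bounded, the required moments converge once $\hat R$ is truncated. A large truncation level completes the proof. □

### A.3 Proof of Theorem 1(i)

We treat the investor's randomization, and the part of $\tilde F_t$ that is independent of $F_t$ and $x_t$, as an independent seed known from the start. All conditioning below includes this seed. By adding measurements of $h=0$, we may assume that there are exactly $k$ on each date. Let $\mathcal D$ denote the investor's final information.

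We prove that

$$\mathbb E\left[\left(1+e_i-\operatorname{Var}(R_*\mid\mathcal D)\right)_+\right]\to0. \tag{11}$$

This gives the bound on the R-squared at once. For the Sharpe ratio, let $\mu=\mathbb E[R_*\mid\mathcal D]$, so that $\mathbb E\mu^2\le V-1-e_i+o(1)$. The Cauchy–Schwarz inequality, (11), and Jensen's inequality give

$$\mathrm{SR}^2\le\mathbb E\frac{\mu^2}{\mu^2+\operatorname{Var}(R_*\mid\mathcal D)}\le\mathbb E\frac{\mu^2}{\mu^2+1+e_i}+o(1)\le\rho_i+o(1).$$

**The posterior.** Let $h_{tj}$ and $y_{tj}$ be the functions and answers on date $t$. They are determined by $\mathcal D$. Hence, as a function of the hidden vectors, the likelihood of the answers is proportional to $\prod_tL_t(Z_t)$, where

$$L_t(z)=\exp\Big(a_0^{-1}\sum_j\big(y_{tj}h_{tj}-h_{tj}^2/2\big)\Big)$$

and $h_{tj}$ is evaluated at $x_t+D^{1/2}z$. Put $\kappa_t=2\sum_j(|y_{tj}|+1)/a_0$. Then $\sup L_t/\inf L_t\le e^{\kappa_t}$, and every $L^p$ norm of $\kappa_t$ with $p<\infty$ is $O(k)$.

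Let $\nu_t$ be the probability measure proportional to $L_t\,d\mathcal N$, and let $\theta=D^{1/2}\beta$. The posterior of $(\beta,Z_1,\dots,Z_T,Z_*)$ is proportional to

$$e^{-P|\beta|^2/(2b)}\,d\beta\;\nu_*(dz_*)\prod_{t\le T}\phi(R_t-x_t^\top\beta-z_t^\top\theta)\,\nu_t(dz_t). \tag{12}$$

Let $\ell_t(\beta)=\int\phi(R_t-x_t^\top\beta-z^\top\theta)\,\nu_t(dz)$. Let $\mathsf p$ be the posterior density of $\beta$, and write $\mathsf s=\nabla\log\mathsf p$ and $H=-\nabla^2\log\mathsf p$. With $\mathbb E'=\mathbb E[\,\cdot\mid\mathcal D,\beta]$, differentiation gives

$$H=\frac PbI+\sum_{t\le T}H_t,\qquad H_t=\mathbb E'[F_tF_t^\top]-\operatorname{Cov}'(F_t\epsilon_t). \tag{13}$$

Given $\mathcal D$, each $\ell_t$ is positive and smooth, and its derivatives and $|\nabla\ell_t|^2/\ell_t$ are bounded. This justifies the integrations by parts below.

**Lemma 2.** *Let $\nu$ be a law on $\mathbb R^n$ with $\mathrm{KL}(\nu\|\mathcal N)\le\kappa$.*

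*(a) We have $|\mathbb E_\nu z|^2\le2\kappa$ and $\|\mathbb E_\nu zz^\top-I\|_1\le C(\sqrt{n\kappa}+\kappa)$.*

*(b) For a vector $\delta$, let $\nu_\delta$ be the law of $z^\top\delta/|\delta|$ under $\nu$. If $\delta$ is random with $\mathbb E\delta\delta^\top\preceq\lambda I$, then $\mathbb E[|\delta|^2\,\mathrm{KL}(\nu_\delta\|\mathcal N)]\le\lambda\kappa$.*

*Proof.* (a) Use $\mathbb E_\nu G\le\kappa+\log\mathbb E_{\mathcal N}e^G$. Linear $G$ gives the first bound. For symmetric $A$ with $\|A\|\le1$ and $0<l\le1/4$, the choice $G=l(z^\top Az-\operatorname{tr}A)$ gives $\mathbb E_\nu z^\top Az-\operatorname{tr}A\le\kappa/l+2nl$. Optimize over $l$ and $A$.

(b) This is the entropic Brascamp–Lieb inequality, and we recall the argument. Relative entropy is the time integral of relative Fisher information along the Ornstein–Uhlenbeck flow, and this flow commutes with projections. Let $\mathcal I$ be the relative Fisher information matrix at a given time. The relative score of a projection is a conditional expectation of the projected relative score. So $|\delta|^2$ times the information of the projection is at most $\delta^\top\mathcal I\delta$, whose mean is at most $\lambda\operatorname{tr}\mathcal I$. Integrate over time. □

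**The unlearned part of the coefficients.** Fix a $\mathcal D$-measurable vector $v$ with $|v|\le C/\sqrt P$, to be chosen later. Let

$$\Sigma=\operatorname{Cov}(\beta\mid\mathcal D),\qquad \Gamma=D^{1/2}\Sigma D^{1/2},\qquad \lambda=P^{-3/4}k^{-1/4}.$$

Then $\lambda P\to\infty$, while $\lambda\sqrt{Pk}\to0$ and $\lambda k\to0$.

Let $\Pi_0$ project onto the eigenvectors of $\Gamma$ with eigenvalues at most $\lambda$. Let $U$ be spanned by the other eigenvectors, $\mathbb E[\theta\mid\mathcal D]$, and $D^{1/2}v$. Let $\Pi$ project onto $U^\perp$, and set

$$\delta=\Pi\theta,\qquad r=|\delta|^2,\qquad Z_t^U=(I-\Pi)Z_t .$$

Since $\mathbb E\operatorname{tr}\Gamma\le b\|D\|$, we have

$$\mathbb E\dim U=o(P),\qquad \mathbb E[\delta\delta^\top\mid\mathcal D]\preceq\lambda I,\qquad \mathbb E[r\mid\mathcal D]\le\operatorname{tr}(\Pi_0\Gamma). \tag{14}$$

The next lemma says that the measurements cannot separate $Z_t^\top\delta$ from $\epsilon_t$.

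**Lemma 3.** *Let $\eta_t=\big(\frac r{1+r}-\operatorname{Var}(\epsilon_t\mid\mathcal D,\beta,Z_t^U)\big)_+$. Then $\max_{1\le t\le T}\mathbb E\eta_t\to0$.*

*Proof.* We first show that $1/\ell_t(\beta)$ is tight, uniformly in $t$ and $P$. Let $\ell_t^0$ be the $N(0,1+|\theta|^2)$ density at $R_t-x_t^\top\beta$. Condition on $\beta$, $X$, $x_*$, $R$, and all hidden vectors except $Z_t$. Then $Z_t$ has density $\phi(R_t-x_t^\top\beta-z^\top\theta)/\ell_t^0$ with respect to $\mathcal N$.

Compare the true conditional law of the answers with their law when $Z_t$ is instead drawn from $\mathcal N$, with $R$ held fixed. The density of the second law with respect to the first is $\ell_t^0/\ell_t$. Hence $\mathbb E[\ell_t^0/\ell_t]=1$. Since $1/\ell_t^0$ is tight, so is $1/\ell_t$.

For $r>0$, let $\varphi_{z^U}$ be the density of $\zeta=z^\top\delta/|\delta|$ under $\nu_t$, conditional on $z^U$. Let $\nu_t^U$ be the law of $z^U$ under $\nu_t$, and put

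$$\mathsf d_t=\int\|\varphi_{z^U}-\phi\|_{L^1}\,\nu_t^U(dz^U).$$

Given $\mathcal D$, the measure $\nu_t$ is fixed and $\delta$ satisfies (14). Pinsker's inequality, Lemma 2(b) on $U^\perp$, and the chain rule for relative entropy give $\mathbb E[r\,\mathsf d_t^2\mid\mathcal D]\le2\lambda\kappa_t$. Therefore $\max_t\mathbb E[r\,\mathsf d_t^2]\to0$.

Given $(\mathcal D,\beta)$ and $Z_t^U=z^U$, we have $\epsilon_t=y-\sqrt r\,\zeta$ for a known number $y$. By (12), $\zeta$ has density

$$\varphi_{z^U}(\zeta)\,\phi(y-\sqrt r\,\zeta)/\ell(z^U),$$

where $\ell(z^U)$ is the normalizing constant. Replacing $\varphi_{z^U}$ by $\phi$ and renormalizing gives a Gaussian density, under which $\epsilon_t$ has variance $r/(1+r)$. Because $2\sup\phi<1$, the two densities are within $\|\varphi_{z^U}-\phi\|_{L^1}/\ell(z^U)$ in $L^1$.

Given $(\mathcal D,\beta)$, the law of $Z_t^U$ is $\ell(z^U)\,\nu_t^U(dz^U)/\ell_t$. So the conditional mean of this $L^1$ distance is at most $\mathsf d_t/\ell_t$. For any $\eta>0$, the distance therefore tends to zero in probability on $\{r\ge\eta\}$, uniformly in $t$.

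A law at vanishing $L^1$ distance from a Gaussian law has at least $1-o(1)$ times its variance. Thus $\eta_t\to0$ in probability on $\{r\ge\eta\}$, uniformly in $t$. Since $\eta_t\le\min(r,1)$, the lemma follows. □

**Lemma 4.** *There is a random matrix $\Delta\succeq0$ with $\mathbb E\operatorname{tr}\Delta=o(P^2)$ such that*

$$H\preceq\frac PbI+\frac{X^\top X}{1+r}+\Delta. \tag{15}$$

*Moreover,*

$$v^\top Hv\le\frac Pb|v|^2+\sum_{t\le T}\mathbb E'\left[(F_t^\top v)^2\left(\frac1{1+r}+\eta_t\right)\right]. \tag{16}$$

*Proof.* The number $F_t^\top v$ is determined by $\mathcal D$ and $Z_t^U$. Hence (16) follows from (13) and the law of total variance.

For (15), let $W_t=D^{1/2}Z_t$ and expand

$$H_t=(1-\operatorname{Var}'\epsilon_t)\,x_tx_t^\top+\mathbb E'[1-\epsilon_t^2]\,D+N_t ,$$

where

$$\begin{aligned}
N_t&=x_t\omega_t^\top+\omega_tx_t^\top+\mathbb E'[(W_tW_t^\top-D)(1-\epsilon_t^2)]+\mathbb E'[W_t\epsilon_t]\,\mathbb E'[W_t\epsilon_t]^\top,\\
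\omega_t&=\mathbb E'[W_t(1-\epsilon_t^2)]+\mathbb E'[\epsilon_t]\,\mathbb E'[W_t\epsilon_t].
\end{aligned}$$

If $D=0$, then $N_t=0$. Otherwise, let $\zeta_t=Z_t^\top\theta/|\theta|$ and $\mathcal G_t=\sigma(\mathcal D,\beta,\zeta_t)$, which determines $\epsilon_t$. By (12), given $\mathcal G_t$, the part of $Z_t$ orthogonal to $\theta$ has density at most $e^{\kappa_t}$ with respect to $\mathcal N$. Lemma 2(a) gives

$$|\mathbb E[Z_t\mid\mathcal G_t]|^2\le2\kappa_t+\zeta_t^2,\qquad \|\mathbb E[Z_tZ_t^\top\mid\mathcal G_t]-I\|_1\le C\big(\sqrt{P\kappa_t}+\kappa_t+\zeta_t^2+1\big).$$

Unconditionally, $\zeta_t$ and $\epsilon_t$ are standard normal. Hölder's inequality therefore yields $\mathbb E\|N_t\|_1\le C\sqrt{Pk}=o(P)$.

Next, $\mathbb E|\sum_t\mathbb E'[1-\epsilon_t^2]|\le\sqrt{2T}$, so the terms in $D$ contribute $O(P^{3/2})$ in expected nuclear norm. Finally, $1-\operatorname{Var}'\epsilon_t\le(1+r)^{-1}+\mathbb E'\eta_t$, and $\sum_t\mathbb E[|x_t|^2\eta_t]=o(P^2)$ by Lemma 3 and the Cauchy–Schwarz inequality. Take $\Delta$ to be the positive part of the sum of these three errors. □

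The bound (15) is weaker when the error $r$ is smaller. The next lemma rules out every level of $r$ below $r_*$.

**Lemma 5.** *For every $\eta>0$, $\mathbb P(r\le r_*-\eta)\to0$.*

*Proof.* Fix $y_0\in[0,r_*)$. By Lemma 1(iii), there is an interval $(y,y')$ containing $y_0$ with $y>-1/2$ and $f(y)>y'$. Let $G\ge0$ be smooth, supported in $(y,y')$, and equal to one near $y_0$. Put

$$N=\Pi D^{1/2},\qquad B=M(1+y,0),\qquad A=BN^\top,\qquad \chi(\beta)=G(|N\beta|^2)=G(r).$$

The matrices are $\mathcal D$-measurable. Integration by parts under the posterior, with $\mathsf s\mathsf s^\top=H+\nabla^2\mathsf p/\mathsf p$, gives

$$\begin{aligned}
0\le\mathbb E\big[\chi\,|N\beta+A^\top\mathsf s|^2\big]
&=\mathbb E\big[\chi\,\big(r-2\operatorname{tr}(AN)+\operatorname{tr}(A^\top HA)\big)\big]\\
&\quad+\mathbb E\big[\operatorname{tr}(A^\top\nabla^2\chi\,A)-2\nabla\chi^\top AN\beta\big].
\end{aligned}$$

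We have $\|A\|\le C/P$, while $|N\beta|$, $|\nabla\chi|$, and $\|\nabla^2\chi\|$ are bounded on the support of $\chi$. So the last expectation is $O(1/P)$.

On that support $r\ge y$, and (15) gives $\operatorname{tr}(A^\top HA)\le\operatorname{tr}(AN)+C\operatorname{tr}\Delta/P^2$. Also, $\operatorname{tr}(AN)\ge\operatorname{tr}(DB)-C\dim U/P$, and the bounded variable $\operatorname{tr}(DB)$ converges to $f(y)$. Altogether,

$$(f(y)-y')\,\mathbb E\chi\le o(1).$$

Hence the probability that $r$ lies in some fixed neighborhood of $y_0$ tends to zero. Finitely many such neighborhoods cover $[0,r_*-\eta]$. □

By Lemma 5, the bounded variable $\eta_0=\big((1+r)^{-1}-\sigma_*^{-2}\big)_+$ tends to zero in probability, and $\mathbb E[r\mid\mathcal D]\ge r_*-o_p(1)$.

**The forecast date.** By (12), $F_*$ and $\beta$ are independent given $\mathcal D$. Let $\bar F=\mathbb E[F_*\mid\mathcal D]$ and $\Omega=\operatorname{Cov}(Z_*\mid\mathcal D)$. Conditioning also on $F_*$ gives

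$$\operatorname{Var}(R_*\mid\mathcal D)\ge1+\bar F^\top\Sigma\bar F+\operatorname{tr}(\Gamma\Omega).$$

By Lemma 2(a), (14), and Lemma 5,

$$\operatorname{tr}(\Gamma\Omega)\ge\operatorname{tr}(\Pi_0\Gamma\Omega)\ge\operatorname{tr}(\Pi_0\Gamma)-\lambda\|\Omega-I\|_1\ge r_*-o_p(1).$$

Let $\bar H=\mathbb E[H\mid\mathcal D]$. The posterior variance of $\bar F^\top\beta+v^\top\mathsf s$ equals $\bar F^\top\Sigma\bar F-2\bar F^\top v+v^\top\bar Hv$ and is nonnegative. Since $|\bar F-x_*|=O_p(\sqrt k)$, we obtain

$$\operatorname{Var}(R_*\mid\mathcal D)\ge\sigma_*^2+2x_*^\top v-v^\top\bar Hv-o_p(1). \tag{17}$$

It remains to choose $v$. In both cases below, we replace $v$ by zero when $|v|>C/\sqrt P$. For large $C$, this event has vanishing probability.

**Pre-trained strategies.** Let $B=M(\sigma_*^2,0)$ and $v=Bx_*$. By (15), $H\preceq B^{-1}+\eta_0X^\top X+\Delta$. So the positive part $\Delta_+$ of $\bar H-B^{-1}$ satisfies $\mathbb E\operatorname{tr}\Delta_+=o(P^2)$.

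For a pre-trained strategy, (12) shows that $\bar H$ depends only on the training stage. Thus $(B,\Delta_+)$ is independent of $x_*$, and $\mathbb E[x_*^\top B\Delta_+Bx_*]\to0$. It follows that

$$2x_*^\top v-v^\top\bar Hv\ge x_*^\top Bx_*-o_p(1)=\xi_S(u_1,0)-o_p(1).$$

With (17), this proves (11) for $i=1$.

**Re-trained strategies.** Now $\bar H$ may depend on $x_*$, so we use (16). Let $M$ and $K$ be evaluated at $(\sigma_*^2,u_2)$. Fix $J$ and define

$$v_0=Mx_*,\qquad v_{j+1}=-MX^\top Wv_j/\sigma_*^2,\qquad \bar v=\sum_{j=0}^Jv_j,\qquad \varpi_j=Pv_j^\top Dv_j .$$

We first evaluate $Q(v)=2x_*^\top v-P|v|^2/b-|Fv|^2/\sigma_*^2$ at $\bar v$.

Apply (G1) to $D^{1/2}v_0,D^{1/2}v_1,\dots$ with $\mathcal F=\sigma(X,x_*)$. We claim that

$$Wv_j=\sqrt{\varpi_j/P}\;g_j+o_p(1).$$

This is exact for $j=0$. If it holds for $j-1$, then $v_j$ is an $O_p(P^{-1/2})$ multiple of $MX^\top g_{j-1}$, up to $o_p(P^{-1/2})$. The vectors $p_0,\dots,p_{j-1}$ and the matrix $X$ are independent of $g_{j-1}$. Hence $p_l^\top D^{1/2}v_j=o_p(P^{-1/2})$ for $l<j$, which proves the claim for $j$.

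Now write

$$F\bar v=Xv_0+\sum_{j<J}(Wv_j+Xv_{j+1})+Wv_J .$$

Up to scalar factors and negligible errors, these terms are linear in the independent vectors $x_*,g_0,\dots,g_J$, respectively. By (G2), their cross products vanish in the limit, as do $x_*^\top v_j$ for $j\ge1$ and $Pv_l^\top v_j$ for $l\ne j$. The remaining terms satisfy

$$\begin{aligned}
2x_*^\top v_0-\frac Pb|v_0|^2-\frac{|Xv_0|^2}{\sigma_*^2}&=x_*^\top Mx_*+u_2\varpi_0,\\
\frac{|Wv_j+Xv_{j+1}|^2}{\sigma_*^2}+\frac Pb|v_{j+1}|^2+u_2\varpi_{j+1}&=(Wv_j)^\top K(Wv_j)=u_2\varpi_j+o_p(1),\\
|Wv_J|^2&=\varpi_J/c+o_p(1).
\end{aligned}$$

The second line evaluates a ridge objective at its minimizer and then uses Lemma 1. Since $P|v_{j+1}|^2\ge\varpi_{j+1}/C$, it also gives $\varpi_{j+1}\le\vartheta\varpi_j+o_p(1)$ for a constant $\vartheta<1$. The terms in $u_2\varpi_j$ telescope, and so

$$Q(\bar v)\ge\xi_S(u_2,u_2)-C_0\vartheta^J-o_p(1), \tag{18}$$

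where $C_0$ and $\vartheta$ do not depend on $J$.

Extend the given strategy by at most $k$ further measurements per date that compute $\bar v$ as in Step 3 of Appendix A.2. The extended strategy still satisfies Assumption 3. By the law of total variance and Jensen's inequality, the extension can only increase the left-hand side of (11). It supplies a $\mathcal D$-measurable vector $v=\bar v+o_p(P^{-1/2})$. By (16),

$$2x_*^\top v-v^\top\bar Hv\ge\mathbb E\Big[Q(v)-\sum_{t\le T}(F_t^\top v)^2(\eta_0+\eta_t)\;\Big|\;\mathcal D\Big].$$

We have $Q(v)=Q(\bar v)+o_p(1)$. The sum is $o_p(1)$ by the Cauchy–Schwarz inequality, (10) with $\alpha=P^{-1/2}$, and Lemmas 3 and 5. The variable inside the expectation is bounded in $L^2$, because $|v|\le C/\sqrt P$. Hence (18) passes to the conditional expectation.

With (17), this shows that the upper limit of the left-hand side of (11) is at most $C_0\vartheta^J$. Letting $J\to\infty$ proves (11) for $i=2$. □

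### A.4 Proof of Corollary 1

Here $S$ has eigenvalue $s$ on the observed coordinates and $0$ on the others, and $D=I-S$. Therefore

$$\xi_S(u,w)=\frac{qs}{b^{-1}+us+w(1-s)},\qquad \xi_D(u,0)=\frac{q(1-s)}{b^{-1}+us}+(1-q)b .$$

Substituting $1/u_i=c(V-\mathcal E_i)$ in (5) gives (6).

For ridge regression, Corollary 2 and Proposition 3 of CJS, and the proof of the latter, give the optimal penalty $z=c(V-bqs)/(bs^2)$ and the R-squared $\mathcal E/V$. Here $\mathcal E=bs\xi/(c(1+\xi))$, and $\xi>0$ solves the Marchenko–Pastur equation $\xi\,(zs+(1+\xi)^{-1})=cq$. This equation implies $\mathcal E\le bqs$, and eliminating $\xi$ gives the first equation in (6). □

### A.5 Proofs of Propositions 1, 2, and 3

*Proposition 1.* By Lemma 1(ii), a pointwise strict increase in a right-hand side of (6) strictly increases its root. If $\gamma\le1$, then $qs=1/(q^{-1}+aq^{\gamma-1})$ and $1-s$ are strictly increasing in $q$. The right-hand side for $\mathcal E_1$ equals

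$$\frac{b^2}{c(V-\mathcal E_1)/(qs)+b/q},$$

which increases in $q$. So $\mathcal E_1$ increases, and then both terms on the right-hand side for $\mathcal E_2$ increase.

If $\gamma>1$, then at $q=1$ we have $\mathcal E_1\le\mathcal E_2\le2b^2/(c(1+a))$. At $q=a^{-1/\gamma}$ we have $s=1/2$, and

$$\mathcal E_2\ge\mathcal E_1\ge\mathcal E_0\ge\frac{b^2a^{-1/\gamma}}{4(cV+b)},$$

which is larger for large $a$. Both functions are continuous in $q$ and vanish as $q\to0$, so their maxima are interior. □

*Proposition 2.* Since $aqs=1-s$,

$$a\mathcal E_0=\frac{b\,s(1-s)}{\tau+s-c\,\mathcal E_0/b},\qquad \mathcal E_0\le bqs\le b/a .$$

As $q$ varies, $s$ covers $[1/(1+a),1)$. Hence

$$a\max_q\mathcal E_0\to b\max_{0\le s\le1}\frac{s(1-s)}{\tau+s}=\frac b{(\sqrt\tau+\sqrt{1+\tau})^2}.$$

By Proposition 1, $\mathcal E_1$ and $\mathcal E_2$ are largest at $q=1$, where (6) gives $a\mathcal E_1\to b/\tau$ and $a\mathcal E_2\to b/\tau+b/(1+\tau)$. The strict inequalities follow from $\sqrt{1+\tau}>\sqrt\tau$ and from $(x+y)^2(x^{-2}+y^{-2})>8$ for distinct $x,y>0$. □

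*Proposition 3.* For $q=1$, the second equation in (6) can be written as

$$c(1+a)=\frac bV\left(\frac b{\mathcal E_1}-\frac1{V-\mathcal E_1}\right).$$

The right-hand side decreases in $\mathcal E_1$. So $\mathcal E_1$ decreases in $a$, and its second derivative in $a$ has the sign of $b/\mathcal E_1^3-1/(V-\mathcal E_1)^3$. Convexity thus holds exactly where $\mathcal E_1/(V-\mathcal E_1)\le b^{1/3}$. This ratio is always below $b$, and it tends to $b$ as $c\to0$. The condition therefore holds for all $a$ and $c$ if and only if $b\le1$. □
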